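\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}

\title{Stacking without choosing a regularizer:\\ a fourth-root law for the CRPS on a bounded range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a linear pool can be held equal, shrunk toward equality, made sparse or left free, and the best choice changes from one data set to the next. This manuscript determines the cost of not knowing the right choice. We score $C$ forecasters over $T$ rounds by the continuous ranked probability score (CRPS), on arbitrary sequences of forecasts and outcomes in a bounded interval. If $\log C\le T^{1/12}$, one procedure attains the exact minimax regret of every permutation invariant class of weights simultaneously, up to an additive term of order $K\log(eT/K^4)$, where $K=\min\{C,\lfloor T^{1/4}\rfloor\}$. This term is $O(T^{1/4})$, and for large $T$ its order cannot be improved. The same order governs the stacked Gibbs posterior, with no restriction on $C$. At a fixed learning rate, an explicit prior built from partitions into squares has a free energy exceeding that of any exchangeable prior by at most this order. Under the logarithmic score with bounded density ratios, the comparison holds for the realized scores themselves. In contrast, when $C$ is a power of two, symmetric Dirichlet priors can fall short by order $\min\{C,\sqrt T\}$, even if their concentration is chosen in hindsight. We make no claim of computational efficiency.
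\end{abstract}

\section{Introduction}

A forecast hub receives probabilistic forecasts from many teams and must publish one. A standard answer is a linear pool whose weights are fitted under a proper scoring rule, an approach also called stacking \citep{yao}. Fitted weights often do worse than equal weights \citep{claeskens}, so the hub must decide how to regularize. It could stay close to equal weights, look for one good team, average a small group, or combine a few leaders with the average of everyone else.

\citet{wn} put this decision in Bayesian form. Their stacked Gibbs posterior (SGP) updates a prior on the weights using the continuous ranked probability score (CRPS). A flat Dirichlet prior performs well in two of their simulations and on influenza forecasts, while a third simulation favors a prior concentrated near equal weights. Their theory establishes consistency for independent data and fixed forecasts. They name dynamic data and the design of objective priors as directions for further work.

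Existing guarantees concern particular priors or classes of weights. For the CRPS, \citet{vt} bound the regret against the best single forecaster, and \citet{dhanuka} obtain regret $O(C\log T)$ against the best pool of $C$ forecasters from a flat prior. In regression, one estimator can attain the optimal rates for selection, sparse and convex aggregation, up to constant or logarithmic factors \citep{tsybakov,bunea,rt}. \citet{yd} obtain adaptive rates with Dirichlet priors, and \citet{foster} give general conditions for adaptive online bounds. A constant factor, however, can be as large as the whole difference between two reasonable regularizers.

The choices listed above have one thing in common: they ignore the names of the teams. Competing with all such choices is in the spirit of the compound decision problem of \citet{robbins}. The closest precedents concern the logarithmic loss for a discrete distribution known up to relabeling. There the cumulative cost of not knowing the unlabeled probabilities is $T^{1/3}$ up to logarithmic factors \citep{shamir,acharya}, and there are parallel results for estimation \citep{os,han}. Those arguments rest on a likelihood and on symbol counts. Stacking arbitrary forecasts under the CRPS provides neither.

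In this manuscript, we show that the cost for the CRPS on a bounded range grows as $T^{1/4}$. When $\log C\le T^{1/12}$, one procedure matches every worst-case regret guarantee that ignores the names of the teams, with leading constant one and an additive $O(T^{1/4})$. For every $C$, one explicit prior matches the free energy of every exchangeable prior to the same order. We find the optimal order in both problems for all large $T$. For comparison, the optimal rate of convex aggregation in regression corresponds to a cumulative loss of order at least $\min\{C,\sqrt T\}$ \citep{tsybakov}.

Section \ref{sec:setting} fixes the setting and the two benchmarks. Section \ref{sec:main} states the results, and section \ref{sec:dir} shows that tuning a Dirichlet prior does not achieve them. Section \ref{sec:disc} discusses limitations. The main proofs are in the appendix.

\section{Linear pools and symmetric weighting methods}\label{sec:setting}

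There are $C\ge2$ forecasters. In round $t$ they announce distributions $P_{t,1},\dots,P_{t,C}$, a procedure issues a distribution $\hat P_t$, and the outcome $y_t$ is revealed. A \emph{procedure} is any measurable rule based on the past rounds and the current forecasts. The \emph{data}, meaning the forecasts and outcomes, are an arbitrary sequence.

Unless stated otherwise, all distributions and outcomes lie in $[0,1]$. We identify a distribution with its distribution function and use the score
\[
\mathrm{CRPS}(P,y)=\|P-H_y\|^2,\qquad H_y(x)=\mathbf 1\{y\le x\},
\]
where $\|\cdot\|$ is the norm of $L^2[0,1]$ \citep{gr}. Any other bounded interval is handled by rescaling. For $w$ in the simplex $\Omega\subset\mathbb R^C$, put
\[
P_{t,w}=\sum_c w_cP_{t,c},\qquad L_T(w)=\sum_{t\le T}\mathrm{CRPS}(P_{t,w},y_t),\qquad \hat L_T=\sum_{t\le T}\mathrm{CRPS}(\hat P_t,y_t).
\]
We use the same notation for the logarithmic score (LogS), $-\log p(y)$, when the forecasts have densities with respect to a common measure.

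The vertices of $\Omega$ are $e_1,\dots,e_C$, and $|\cdot|$ is the Euclidean norm. The vector $w_\sigma$ is $w$ with its coordinates permuted by $\sigma$, and the \emph{orbit} of $w$ is the set of all $w_\sigma$. The letters $A$, $a$ and $T_0$ denote positive absolute constants, which may change between statements. We write $x\lesssim y$ for $x\le Ay$.

\subsection{Minimax regret}

A nonempty class $U\subset\Omega$ is \emph{symmetric} if it is a union of orbits. Examples are the vertices, the whole simplex, the pools of at most $k$ forecasters, the simple averages of $k$ forecasters, and a ball around equal weights in any permutation invariant distance. The minimax regret of $U$ is
\[
V_T(U)=\inf_{\text{procedures}}\ \sup_{\text{data}}\Big\{\hat L_T-\inf_{w\in U}L_T(w)\Big\}.
\]
This is the best guarantee available to a hub that commits to $U$ in advance. We write $V_T(w)$ when $U$ is the orbit of $w$.

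\subsection{Gibbs posterior and free energy}

Given a prior $\pi$ on $\Omega$ and a learning rate $\eta>0$, the Gibbs posterior after round $t$ is proportional to $e^{-\eta L_t(w)}\pi(dw)$ \citep{bissiri}. The SGP forecast for the next round is the pool with the posterior mean weights. Write $\hat L_T(\pi)$ for its cumulative score.

A prior is \emph{exchangeable} if permuting the coordinates leaves it unchanged. Equal weighting corresponds to a point mass, and model averaging to the uniform prior on the vertices. These priors are exchangeable, as are all symmetric Dirichlet priors.

The \emph{free energy} of $\pi$ is
\[
F_T(\pi)=-\frac1\eta\log\int e^{-\eta L_T}d\pi=\inf_\rho\Big\{\int L_T\,d\rho+\frac{\KL(\rho\|\pi)}\eta\Big\},
\]
where $\rho$ ranges over distributions on $\Omega$. It plays the role of the negative log marginal likelihood in comparing Gibbs priors \citep{fong}. We use two known facts.

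\begin{itemize}
\item[(F1)] For the CRPS with $\eta\le1/2$, the map $P\mapsto e^{-\eta\,\mathrm{CRPS}(P,y)}$ is concave. Jensen's inequality and a telescoping product give $\hat L_T(\pi)\le F_T(\pi)$ \citep{kw}. The same argument merges any $M$ procedures into one whose cumulative CRPS exceeds the best of theirs by at most $2\log M$. For the LogS with $\eta=1$, Bayes' rule gives $\hat L_T(\pi)=F_T(\pi)$.
\item[(F2)] For the CRPS with $\eta=2$ and any prior $\pi$, there is a procedure with $\hat L_T\le F_T(\pi)$ on all data \citep{vovk,vt,dhanuka}.
\end{itemize}

\section{The fourth-root law}\label{sec:main}

For $\tau\ge1$ define
\[
\psi(C,\tau)=K\log\frac{e\tau}{K^4},\qquad K=\min\{C,\lfloor\tau^{1/4}\rfloor\}.
\]
We have $1+\frac14\log\tau\le\psi(C,\tau)\le2\tau^{1/4}$, and $\psi$ is of order $\tau^{1/4}$ once $C\ge\tau^{1/4}$. Multiplying $\tau$ by a number in $[1,8]$ changes $\psi$ by at most a constant factor.

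A heuristic explains the formula. Suppose that $d$ forecasters share the weight, and that the data determine each weight to accuracy $T^{-1/2}$. About $(\sqrt T/d)^d$ weight vectors can then be distinguished. Ignoring names divides this number by $d!$, which leaves about $(T/d^4)^{d/2}$ orbits. This count stops growing when $d$ is of order $T^{1/4}$.

\subsection{One procedure for all symmetric classes}

\begin{theorem}\label{thm:minimax}
Consider the CRPS on $[0,1]$, and let $K=\min\{C,\lfloor T^{1/4}\rfloor\}$.
\begin{enumerate}
\item[(i)] For every $C\ge2$ and $T\ge1$ there is a procedure such that, for all data and every symmetric class $U$,
\[
\hat L_T-\inf_{w\in U}L_T(w)\le V_T(U)+A\{\psi(C,T)+K^{2/3}\log C\}.
\]
If $\log C\le T^{1/12}$, the expression in braces is $O(\psi(C,T))$.
\item[(ii)] If $\log C\le T^{1/12}$ and $T\ge T_0$, then for every procedure there are data and a symmetric class $U$ with
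\[
\hat L_T-\inf_{w\in U}L_T(w)\ge V_T(U)+a\,\psi(C,T).
\]
\end{enumerate}
\end{theorem}

Two consequences hold when $\log C\le T^{1/12}$. First, suppose that some procedure guarantees $\hat L_T\le L_T(w)+r(w)$ for all $w$ and all data, where $r$ is any permutation invariant function. Then $r(w)\ge V_T(w)$, so the procedure in part (i) has the same guarantee up to $O(T^{1/4})$. Second, this procedure is asymptotically minimax, with the exact leading constant, along every sequence of symmetric classes for which $V_T(U)/T^{1/4}\to\infty$.

The proof never evaluates $V_T(U)$. It partitions the orbits so that, within each cell, any orbit can stand in for any other. The substitution uses majorization together with a small shift of the weights. The shift is then absorbed by modifying both the forecasts and the outcomes shown to a minimax procedure.

\subsection{An objective prior for the stacked Gibbs posterior}

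\begin{definition}
For an integer $N\ge1$, consider the vectors $w\in\Omega$ such that all $Nw_c$ are integers and at most one of them is not a perfect square. Let $\pi_N$ choose an orbit of such vectors uniformly, and then a point of that orbit uniformly. With $\bar w=(1/C,\dots,1/C)$, the \emph{square partition prior} is
\[
\pi^*=\frac12\,\delta_{\bar w}+\sum_{j\ge0}\frac{\pi_{2^j}}{2(j+1)(j+2)}.
\]
\end{definition}

This prior depends only on $C$. Its guarantee uses just one property of the score. Say that a continuous function $\Lambda:\Omega\to\mathbb R$ has \emph{curvature at most $\tau$} if $\Lambda(w)-\frac\tau2|w|^2$ is concave on every segment of $\Omega$ parallel to some $e_i-e_j$. For smooth $\Lambda$, this means that the second derivatives in these directions are at most $2\tau$.

For the CRPS, $\eta L_T$ has curvature at most $\eta T$, because $\|P_{t,i}-P_{t,j}\|\le1$. If round $t$ is discounted by $\alpha^{T-t}$ with $0<\alpha<1$, as in \citet{wn}, the curvature is at most $\eta/(1-\alpha)$. For the LogS, $L_T$ has curvature at most $B^2T$ if the densities satisfy
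\begin{equation}\label{eq:ratio}
0<p_{t,i}(y)\le B\,p_{t,j}(y)\quad\text{for all }t,i,j,y.
\end{equation}

\begin{theorem}\label{thm:prior}
Let $C\ge2$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\tau\ge1$, every $\Lambda$ of curvature at most $\tau$ and every exchangeable prior $\pi$,
\[
-\log\int e^{-\Lambda}d\pi^*\le-\log\int e^{-\Lambda}d\pi+A\,\psi(C,\tau).
\]
\item[(ii)] Consider the CRPS on $[0,1]$ with $0<\eta\le2$ and $\eta T\ge T_0$. For every prior $\pi_0$ there are data and an exchangeable $\pi$ with $F_T(\pi_0)\ge F_T(\pi)+a\,\psi(C,\eta T)/\eta$.
\item[(iii)] Consider the LogS for binary outcomes with $\eta=1$ and $T\ge T_0$. For every procedure there are data satisfying \eqref{eq:ratio} with $B=3$ and an exchangeable $\pi$ with $\hat L_T\ge\hat L_T(\pi)+a\,\psi(C,T)$.
\end{enumerate}
\end{theorem}

Part (i) does not require $\Lambda$ to be convex, so it also covers nonlinear combination rules whose scores have bounded curvature. For linear pools it gives the following guarantees. Each infimum is over exchangeable priors and is taken after seeing the data.

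\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For the CRPS on $[0,1]$ with $\eta\le1/2$, on all data and at every $T\ge1/\eta$,
\[
\hat L_T(\pi^*)\le\min\Big\{L_T(\bar w)+\frac{\log2}\eta,\ \ \inf_\pi F_T(\pi)+\frac A\eta\psi(C,\eta T)\Big\}.
\]
\item[(b)] For the LogS with $\eta=1$, on all data satisfying \eqref{eq:ratio} and at every $T$,
\[
\hat L_T(\pi^*)\le\inf_\pi\hat L_T(\pi)+A\,\psi(C,B^2T).
\]
\item[(c)] Let $w$ be drawn from an exchangeable prior $\pi$. Suppose that the forecasts lie in $[0,1]$, satisfy \eqref{eq:ratio}, and are conditionally independent of $w$ given the past. Suppose also that $y_t$ has law $P_{t,w}$ given $w$, the past and the current forecasts. Then the expected cumulative CRPS of the forecasts in (b) exceeds that of any procedure, even one that knows $\pi$, by at most $A\,\psi(C,B^2T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from theorem \ref{thm:prior}(i), fact (F1) and the atom at $\bar w$. In (c), the conditional law $Q_t$ of $y_t$ given the observed information is the LogS posterior forecast under $\pi$. It minimizes the expected CRPS, and the excess of $\hat P_t$ is $E\|Q_t-\hat P_t\|^2$. By Pinsker's inequality this is at most $\frac12E\,\KL(Q_t\|\hat P_t)$. These expected divergences sum to the expectation of the LogS difference bounded in (b).
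\end{proof}

\section{Comparison with Dirichlet priors}\label{sec:dir}

A natural alternative is to keep the symmetric Dirichlet prior $\mathrm{Dir}(\lambda,\dots,\lambda)$ and learn $\lambda$. This fails when the best pool combines one leader with the average of the whole group. A large $\lambda$ penalizes the leader, while a small $\lambda$ penalizes the even spread of the remaining weight.

\begin{proposition}\label{prop:dir}
Let $C$ be a power of two, let $0<\eta\le1$, and suppose that $\min\{C,\sqrt{\eta T}\}$ exceeds a sufficiently large absolute constant. There are binary data satisfying \eqref{eq:ratio} with $B=3$, and an exchangeable prior $\pi$, such that under both the CRPS and the LogS,
\[
\inf_{\lambda>0}F_T(\mathrm{Dir}(\lambda,\dots,\lambda))\ge F_T(\pi)+\frac a\eta\min\{C,\sqrt{\eta T}\}.
\]
\end{proposition}

The bound passes to every hyperprior on $\lambda$, because the free energy of a mixture is at least the infimum over its components. For fixed $\eta$ and $C\ge\sqrt T$, the whole Dirichlet family therefore falls behind $\pi^*$ by order $\sqrt T$ on these data. For the LogS with $\eta=1$, this is a difference in realized scores.

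\section{Discussion}\label{sec:disc}

The question of how strongly to regularize toward equal weights is one case of the question of which symmetric class, or which exchangeable prior, to use. Theorems \ref{thm:minimax} and \ref{thm:prior} determine the worst-case cost of leaving that question to the data. For the CRPS on a bounded range it is $O(T^{-3/4})$ per round, provided in the case of classes that $\log C\le T^{1/12}$. The upper bounds allow dependent outcomes, forecasts that change over time, and arbitrary misspecification.

There are several limitations. The constants are large, and the bounds are not numerically informative for one influenza season. The procedure in theorem \ref{thm:minimax} knows $T$, calls nearly minimax procedures as subroutines, and need not issue a linear pool. The prior $\pi^*$ is explicit, but we give no efficient sampler for its posterior. Corollary \ref{cor}(a) compares with the free energy of a competing prior, which can exceed that prior's realized CRPS. Finally, theorem \ref{thm:minimax} leaves the optimal order open when $\log C$ is much larger than $T^{1/12}$.

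\begin{thebibliography}{}

\bibitem[Acharya et~al., 2013]{acharya}
Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Suresh, A.~T. (2013). Tight bounds for universal compression of large alphabets. In \emph{IEEE International Symposium on Information Theory}.

\bibitem[Ageev and Sviridenko, 2004]{ageev}
Ageev, A.~A. and Sviridenko, M.~I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8:307--328.

\bibitem[Bissiri et~al., 2016]{bissiri}
Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework for updating belief distributions. \emph{Journal of the Royal Statistical Society Series B}, 78:1103--1130.

\bibitem[Bronshtein, 1976]{bronshtein}
Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17:393--398.

\bibitem[Bunea et~al., 2007]{bunea}
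Bunea, F., Tsybakov, A.~B., and Wegkamp, M.~H. (2007). Aggregation for Gaussian regression. \emph{The Annals of Statistics}, 35:1674--1697.

\bibitem[Claeskens et~al., 2016]{claeskens}
Claeskens, G., Magnus, J.~R., Vasnev, A.~L., and Wang, W. (2016). The forecast combination puzzle: A simple theoretical explanation. \emph{International Journal of Forecasting}, 32:754--762.

\bibitem[Cover and Thomas, 2006]{ct}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, second edition. Wiley.

\bibitem[Dhanuka et~al., 2026]{dhanuka}
Dhanuka, S., Iyer, S., Singh, M., More, M., Gupta, R., Gupta, D., Mukhopadhyay, P., and Juneja, S. (2026). AdaWeather: Adaptively mixing probabilistic weather forecasts with logarithmic regret. \emph{arXiv:2606.02663}.

\bibitem[Fong and Holmes, 2020]{fong}
Fong, E. and Holmes, C.~C. (2020). On the marginal likelihood and cross-validation. \emph{Biometrika}, 107:489--496.

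\bibitem[Foster et~al., 2015]{foster}
Foster, D.~J., Rakhlin, A., and Sridharan, K. (2015). Adaptive online learning. In \emph{Advances in Neural Information Processing Systems 28}.

\bibitem[Gandhi et~al., 2006]{gandhi}
Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53:324--360.

\bibitem[Gneiting and Raftery, 2007]{gr}
Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378.

\bibitem[Han et~al., 2025]{han}
Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation. \emph{arXiv:2509.07355}.

\bibitem[Kivinen and Warmuth, 1999]{kw}
Kivinen, J. and Warmuth, M.~K. (1999). Averaging expert predictions. In \emph{European Conference on Computational Learning Theory}.

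\bibitem[Marshall et~al., 2011]{moa}
Marshall, A.~W., Olkin, I., and Arnold, B.~C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, second edition. Springer.

\bibitem[Orlitsky and Suresh, 2015]{os}
Orlitsky, A. and Suresh, A.~T. (2015). Competitive distribution estimation: Why is Good--Turing good. In \emph{Advances in Neural Information Processing Systems 28}.

\bibitem[Pisier, 1981]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Rigollet and Tsybakov, 2011]{rt}
Rigollet, P. and Tsybakov, A.~B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{The Annals of Statistics}, 39:731--771.

\bibitem[Robbins, 1951]{robbins}
Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}.

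\bibitem[Shamir, 2006]{shamir}
Shamir, G.~I. (2006). Universal lossless compression with unknown alphabets: the average case. \emph{IEEE Transactions on Information Theory}, 52:4915--4944.

\bibitem[Tsybakov, 2003]{tsybakov}
Tsybakov, A.~B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer.

\bibitem[Vovk, 1990]{vovk}
Vovk, V. (1990). Aggregating strategies. In \emph{Third Annual Workshop on Computational Learning Theory}.

\bibitem[V'yugin and Trunov, 2019]{vt}
V'yugin, V.~V. and Trunov, V.~G. (2019). Online learning with continuous ranked probability score. In \emph{Conformal and Probabilistic Prediction and Applications}, PMLR 105.

\bibitem[Wadsworth and Niemi, 2025]{wn}
Wadsworth, S. and Niemi, J. (2025). Bayesian stacking via proper scoring rule optimization using a Gibbs posterior. \emph{arXiv:2509.04203}.

\bibitem[Yang and Dunson, 2014]{yd}
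Yang, Y. and Dunson, D.~B. (2014). Minimax optimal Bayesian aggregation. \emph{arXiv:1403.1345}.

\bibitem[Yao et~al., 2018]{yao}
Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. \emph{Bayesian Analysis}, 13:917--1003.

\end{thebibliography}

\section{Appendix: Proofs of theorems \ref{thm:minimax} and \ref{thm:prior} and proposition \ref{prop:dir}}

\subsection{Two lemmas on majorization}

Write $x\prec_{\mathrm w}v$ if, for every $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $v$. Write $x\prec v$ if the totals are also equal. We use three published facts.

\begin{itemize}
\item If $u\prec v$, then $u$ is obtained from $v$ by finitely many maps $x\mapsto\theta x+(1-\theta)x_{(ij)}$, where $\theta\in[0,1]$ and $(ij)$ is a transposition \citep[2.B.1]{moa}.
\item If $x\prec_{\mathrm w}v$, then $x\le u$ coordinatewise for some $u\prec v$ \citep[5.A.9]{moa}.
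\item For $0<\epsilon\le1$, the concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ can be partitioned into at most $\exp(A\epsilon^{-1/2})$ sets of diameter at most $\epsilon$ in the supremum norm \citep{bronshtein}.
\end{itemize}

\begin{lemma}\label{lem:schur}
If $\Lambda$ has curvature at most $\tau$, and $u,v\in\Omega$ satisfy $u\prec v$, then
\[
\min_\sigma\Lambda(v_\sigma)\le\Lambda(u)+\tfrac\tau2(|v|^2-|u|^2).
\]
\end{lemma}

\begin{proof}
Let $f=\Lambda-\frac\tau2|\cdot|^2$ and $m(x)=\min_\sigma f(x_\sigma)$. Every permutation of $\theta x+(1-\theta)x_{(ij)}$ lies on a segment parallel to an edge of $\Omega$ whose ends are permutations of $x$. Since $f$ is concave on that segment, this map cannot decrease $m$. Hence $m(v)\le m(u)\le f(u)$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $K=\min\{C,\lfloor T^{1/4}\rfloor\}$ and $\kappa=K^{2/3}/\sqrt T$. The nonincreasing vectors in $\Omega$ can be partitioned into at most $\exp[A\{\psi(C,T)+K^{2/3}\log C\}]$ cells with the following property. If $w$ and $v$ lie in one cell, there are $u,p,q\in\Omega$ with
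\[
w=u+\kappa(p-q),\qquad u\prec v,\qquad |v|^2-|u|^2\le AK/T.
\]
\end{lemma}

\begin{proof}
Note that $K^2/T\le\kappa\le1$. Let $S_w(j)=w_1+\dots+w_j$, interpolated linearly and set to $1$ beyond $C$. This function is concave, and $w_j\le1/j$. The cell of $w$ is determined by three records:
\begin{enumerate}
\item the integer $\lfloor T|w|^2\rfloor$;
\item the integers $\lfloor TS_w(j)/j^2\rfloor$ for $1\le j\le K$;
\item for each integer $b\ge0$ with $J_b=2^bK<C$, the set containing the function $x\mapsto S_w(J_b(1+x))$ in Bronshtein's partition at scale $\epsilon_b=\min\{\kappa,2^{b/2}K^{-2}\}$.
\end{enumerate}
The functions in the third record have slopes in $[0,1]$, so that partition applies. This record is present only if $K<C$, in which case $T\le16K^4$.

\emph{Counting the cells.} The first record takes at most $T+1$ values, and $\log(T+1)\lesssim\psi(C,T)$.

For the second, put $n=T/K^2\ge K^2$. The integers $\lfloor nw_j\rfloor+K-j$, $j\le K$, are nonnegative and strictly decreasing, with sum at most $m=\lfloor n\rfloor+K(K-1)/2$. They can be chosen in at most
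\[
\frac1{K!}\binom{m+K}K\le\frac{(2n)^K}{(K!)^2}\le(2e^2T/K^4)^K
\]
ways. Given these integers, the sequence $\lfloor nS_w(j)\rfloor$, $j\le K$, has at most $2^K$ possibilities, since each addition produces a carry of $0$ or $1$. Given $\lfloor nS_w(j)\rfloor$, the $j$th entry of the record has at most $3(K/j)^2$ possibilities. The product of these last numbers is at most $(3e^2)^K$. The second record therefore takes at most $(12e^4T/K^4)^K$ values.

The logarithm of the number of values of the third record is at most
\[
A\sum_b\epsilon_b^{-1/2}\le A\sum_b(\kappa^{-1/2}+2^{-b/4}K)\lesssim K^{2/3}\log C+K,
\]
because there are at most $\lceil\log_2C\rceil$ terms and $\kappa^{-1/2}\le2K^{2/3}$ when $K<C$. This proves the count.

\emph{Constructing $u$.} Let $w$ and $v$ share a cell. Then $|S_w(j)-S_v(j)|$ is at most $j^2/T$ for $j\le K$, and at most $\epsilon_b$ for $J_b<j\le2J_b$. For $j\le C$ define
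\[
D_j=\max_{0\le i\le j}\{S_w(i)-S_v(i)\},\qquad \delta_j=D_j-D_{j-1}\ge0,\qquad x=w-\delta.
\]
Here $D_0=0$ and $D_C\le\kappa$. The partial sums of $x$ satisfy $S_x(j)=S_w(j)-D_j\le S_v(j)$, with equality when $\delta_j>0$.

If $\delta_j>0$, it follows that $x_j\ge v_j$ and $x_{j+1}\le v_{j+1}$. If $\delta_j=0$, then $x_j=w_j\ge w_{j+1}\ge x_{j+1}$. So $x$ is nonnegative and nonincreasing, and $x\prec_{\mathrm w}v$. Choose $u\ge x$ with $u\prec v$. Then $w-u=\delta-(u-x)$ is a difference of two nonnegative vectors, each of total mass $D_C\le\kappa$. Adding $(\kappa-D_C)e_1$ to both gives $w-u=\kappa(p-q)$ with $p,q\in\Omega$.

\emph{Bounding the norm.} We have
\[
|u|^2\ge|x|^2\ge|w|^2-2\sum_j\delta_jw_j\ge|v|^2-\frac1T-2\sum_j\frac{\delta_j}j.
\]
Since $D_j\le j^2/T$ for $j\le K$, summation by parts gives
\[
\sum_{j\le K}\frac{\delta_j}j=\sum_{j=1}^{K-1}\frac{D_j}{j(j+1)}+\frac{D_K}K\le\frac{2K}T.
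\]
On the block $J_b<j\le2J_b$, the running maximum $D_j$ increases by at most $\epsilon_b$. Hence, if $K<C$,
\[
\sum_{j>K}\frac{\delta_j}j\le\sum_b\frac{\epsilon_b}{2^bK}\le\frac4{K^3}\le\frac{64K}T.\qedhere
\]
\end{proof}

\subsection{Proof of theorem \ref{thm:minimax}(i)}

\emph{Step 1: sparse approximation.} Extend $L_T(v)=\sum_t\|P_{t,v}-H_{y_t}\|^2$ to all $v\in\mathbb R^C$. If a random vector $v'$ has mean $v$, then
\begin{equation}\label{eq:var}
EL_T(v')=L_T(v)+\sum_tE\|P_{t,v'}-P_{t,v}\|^2.
\end{equation}
Let $\Omega_k$ be the set of averages of $k$ vertices, with repetition allowed. It has at most $C^k$ points. Following Maurey's argument \citep{pisier}, let $\hat p\in\Omega_k$ be the average of $k$ independent vertices with mean $p\in\Omega$. Then $E\|P_{t,\hat p}-P_{t,p}\|^2\le1/k$. Merging all pools in $\Omega_k$ by (F1), with $k=\lceil\sqrt T\rceil$, shows that
\begin{equation}\label{eq:crude}
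V_T(v)\le V_T(\Omega)\le T/k+2k\log C\lesssim\sqrt T\log C\quad\text{for all }v\in\Omega.
\end{equation}

\emph{Step 2: shifting an orbit.} Let $\kappa$ be as in lemma \ref{lem:cells}, and fix $v,p,q\in\Omega$. We construct a procedure that satisfies, on all data,
\begin{equation}\label{eq:shift}
\hat L_T\le\min_\sigma L_T(v_\sigma+\kappa(p-q))+(1+\kappa)^2\{V_T(v)+1\}.
\end{equation}
Take a procedure with regret at most $V_T(v)+1$ against the orbit of $v$. Define the distributions
\[
\tilde P_{t,c}=\frac{P_{t,c}+\kappa P_{t,p}}{1+\kappa},\qquad\tilde H_t=\frac{H_{y_t}+\kappa P_{t,q}}{1+\kappa}.
\]
With the data fixed, run that procedure on the forecasts $\tilde P_{t,c}$ and on independent outcomes $Y_t\sim\tilde H_t$. Call its forecasts $Q_t$. The distribution $\bar Q_t=EQ_t$ is determined before $y_t$ is revealed.

For any random distribution $Q$ independent of $Y_t$,
\[
E\|Q-H_{Y_t}\|^2=E\|Q-\tilde H_t\|^2+E\|\tilde H_t-H_{Y_t}\|^2.
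\]
Take expectations in the regret bound against a fixed $v_\sigma$. The last terms cancel, and Jensen's inequality gives
\[
\sum_t\|\bar Q_t-\tilde H_t\|^2\le\sum_t\|\tilde P_{t,v_\sigma}-\tilde H_t\|^2+V_T(v)+1.
\]
Multiply by $(1+\kappa)^2$ and use the identities
\begin{align*}
(1+\kappa)(\tilde P_{t,v_\sigma}-\tilde H_t)&=P_{t,v_\sigma+\kappa(p-q)}-H_{y_t},\\
(1+\kappa)(\bar Q_t-\tilde H_t)&=\{(1+\kappa)\bar Q_t-\kappa P_{t,q}\}-H_{y_t}.
\end{align*}
Let $\hat P_t$ be the $L^2$ projection of the function in braces onto the closed convex set of distribution functions on $[0,1]$. Projection cannot increase the distance to $H_{y_t}$, so \eqref{eq:shift} holds.

\emph{Step 3: merging.} In each cell of lemma \ref{lem:cells}, choose a representative $v$ for which $V_T(v)$ is within $1$ of its infimum over the cell. Now put $k=\lceil K^{2/3}\rceil$. Use (F1) to merge the procedures of step 2 over all representatives $v$ and all pairs of points in $\Omega_k$. The cost of merging is at most $A\{\psi(C,T)+K^{2/3}\log C\}$.

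Fix the data and $w\in\Omega$, and let $v$ represent the cell of the sorted version of $w$. After relabeling, lemma \ref{lem:cells} gives $w=u+\kappa(p-q)$ with $u\prec v$ and $|v|^2-|u|^2\le AK/T$. The function $x\mapsto L_T(x+\kappa(p-q))$ has curvature at most $T$. By lemma \ref{lem:schur}, some $\sigma$ satisfies
\[
L_T(v_\sigma+\kappa(p-q))\le L_T(w)+AK.
\]
Draw $\hat p,\hat q\in\Omega_k$ independently as in step 1. By \eqref{eq:var}, for some realization, replacing $(p,q)$ by $(\hat p,\hat q)$ increases the left side by at most $2T\kappa^2/k\le2K^{2/3}$. By \eqref{eq:crude} and the choice of $v$,
\[
(1+\kappa)^2\{V_T(v)+1\}\le V_T(w)+2+A\kappa\sqrt T\log C=V_T(w)+2+AK^{2/3}\log C.
\]
The merged procedure thus satisfies
\[
\hat L_T\le L_T(w)+V_T(w)+A\{\psi(C,T)+K^{2/3}\log C\}.
\]
If $U$ is symmetric and $w\in U$, then $V_T(w)\le V_T(U)$, which proves the bound. Finally, suppose $\log C\le T^{1/12}$. Either $K=C$ or $T^{1/12}\le(2K)^{1/3}$. In both cases $\log C\lesssim K^{1/3}$, so $K^{2/3}\log C\lesssim K\le\psi(C,T)$. \qed

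\subsection{Proof of theorem \ref{thm:prior}(i)}

We apply randomized pipage rounding \citep{ageev,gandhi} on the grid of squares. Quadratic grids also appear in the coding arguments of \citet{shamir}. Let $K=\min\{C,\lfloor\tau^{1/4}\rfloor\}$, and let $N=2^j$ satisfy $\tau/K\le N<2\tau/K$.

\emph{Rounding.} Fix $w\in\Omega$ and start from $X=Nw$. While two coordinates $X_i$ and $X_l$ are not perfect squares, move $X$ in one of the directions $\pm(e_i-e_l)$ until one of the two first reaches a square. Choose the direction at random so that the mean displacement is zero. After at most $C-1$ moves, at most one coordinate is not a square. That coordinate is an integer, because the total is $N$. So the final vector $W=X/N$ lies in the support of $\pi_N$, and $EW=w$.

If $m^2\le Nw_c<(m+1)^2$, then $X_c$ stays in $[m^2,(m+1)^2]$. Its variance is at most $Nw_c$ when $m=0$, and at most $(2m+1)^2/4\le9Nw_c/4$ when $m\ge1$. Hence $E|W|^2-|w|^2\le9/(4N)$. The function $\Lambda-\frac\tau2|\cdot|^2$ is concave along each move, and this remains true after permuting coordinates. Therefore
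\begin{equation}\label{eq:round}
E\Lambda(W_\sigma)\le\Lambda(w_\sigma)+\frac{9\tau}{8N}\le\Lambda(w_\sigma)+\frac{9K}8\quad\text{for every }\sigma.
\end{equation}

Let $Z(w)$ be the average of $e^{-\Lambda(w_\sigma)}$ over all $\sigma$, and let $n_N$ be the number of orbits in the support of $\pi_N$. By Jensen's inequality and \eqref{eq:round},
\[
n_N\int e^{-\Lambda}d\pi_N\ge EZ(W)\ge e^{-9K/8}Z(w).
\]
For exchangeable $\pi$ we have $\int Z\,d\pi=\int e^{-\Lambda}d\pi$. Integrating over $w$ gives
\[
\int e^{-\Lambda}d\pi\le2(j+1)(j+2)\,n_N\,e^{9K/8}\int e^{-\Lambda}d\pi^*.
\]
Since $j\le\log_2(2\tau)$, it remains to show that $\log n_N\lesssim\psi(C,\tau)$.

\emph{Counting.} An orbit is determined by the multiset of positive squares among the numbers $Nw_c$. This multiset has at most $C$ elements, with sum at most $N$. For $s>0$ and $0<z\le1$, it follows that
\[
n_N\le e^{sN}z^{-C}\prod_{m\ge1}(1-ze^{-sm^2})^{-1}.
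\]
The logarithm of the product is
\[
\sum_{r\ge1}\frac{z^r}r\sum_{m\ge1}e^{-rsm^2}\le\frac z{\sqrt s}\sum_{r\ge1}r^{-3/2}\le\frac{3z}{\sqrt s}.
\]
Take $s=K/N$. If $K=C$, take $z=(K^3/N)^{1/2}\le1$ to obtain $\log n_N\le4K+\frac K2\log(2\tau/K^4)$. If $K<C$, then $N\le32K^3$, and $z=1$ gives $\log n_N\le18K$. \qed

\subsection{Proofs of the lower bounds}

The lower bounds follow the usual route from Bayes regret to mutual information. The regret of the benchmark must be subtracted afterwards, so the coefficient of $\log R$ in the next lemma has to be exact.

\begin{lemma}\label{lem:lower}
Let $\epsilon=e^{-23}$, $T\ge T_0$, $1\le d\le\epsilon T^{1/4}$ and $d+1\le C\le e^d$, with $d$ an integer. Put $R=C(C-1)\cdots(C-d)$ and $g=d\log(eT/d^4)$. There are a random $W\in\Omega$ with at most $d+1$ nonzero coordinates, and random binary data with all forecast probabilities in $[1/4,3/4]$, such that every procedure satisfies
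\[
E\{\hat L_T-L_T(W)\}\ge
\begin{cases}
\log R+4d+g/4&\text{for the LogS},\\
\frac12(\log R+4d)+g/24&\text{for the CRPS}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Choose a uniformly random $d$-element subset $J$ of $\{1,\dots,C-1\}$. Give its members independent uniform weights from
\[
\{1/(2d)+i/\sqrt T:\ i=0,\dots,M-1\}\subset[1/(2d),1/d],\qquad M=\lceil\sqrt T/(2d)\rceil.
\]
Give the remaining weight to forecaster $C$. Let $W^\circ$ consist of the first $C-1$ coordinates of $W$, so that $|W^\circ|^2\le1/d$.

In each round, draw a fresh vector $h_t$ of $C-1$ independent uniform signs. Forecaster $c<C$ gives probability $\frac12+\frac14h_{t,c}$ to the outcome $1$, and forecaster $C$ gives it probability $\frac12$. Draw $y_t\in\{0,1\}$ from the pool, with success probability $p_t=\frac12+\frac14\langle W^\circ,h_t\rangle$. Given only the past and $h_t$, the success probability is $q_t=\frac12+\frac14\langle m_t,h_t\rangle$. Here $m_t$ is the conditional mean of $W^\circ$ given the past, so $|m_t|^2\le1/d$.

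\emph{Regret and information.} By the chain rule, the mutual information between $W$ and the data is $I=\sum_tE\,\KL(p_t\|q_t)$. The expected LogS regret of any procedure is at least $I$.

For $y\in\{0,1\}$, a forecast with mean $\hat p$ has CRPS at least $(\hat p-y)^2$, with equality for binary forecasts. The expected CRPS regret is therefore at least $\sum_tE(p_t-q_t)^2$. By Taylor's theorem, $\KL(p_t\|q_t)=2(p_t-q_t)^2/\{1-(2\xi-1)^2\}$ for some $\xi$ between $p_t$ and $q_t$. Both lie in $[1/4,3/4]$, so
\[
\KL(p_t\|q_t)\le2(p_t-q_t)^2\big\{1+\tfrac13\langle W^\circ,h_t\rangle^2+\tfrac13\langle m_t,h_t\rangle^2\big\}.
\]
Independent uniform signs satisfy $E\langle x,h\rangle^2\langle x',h\rangle^2\le3|x|^2|x'|^2$. Applying this conditionally on $W$ and the past gives $E\,\KL(p_t\|q_t)\le2(1+2/d)E(p_t-q_t)^2$. Hence the expected CRPS regret is at least $I/\{2(1+2/d)\}$.

\emph{Bounding the information.} For $c<C$ let $\hat w_c=\frac2T\sum_th_{t,c}(2y_t-1)$. Given $W$, this is an average of independent variables in $[-2,2]$ with mean $W_c$. By Hoeffding's inequality, thresholding at $1/(4d)$ recovers $J$ except with probability at most $2C\exp\{-T/(128d^2)\}$. We have $d^2\le\sqrt T$ and $\log C\le T^{1/4}$, and $J$ has at most $C^d$ possible values. For large $T$, Fano's inequality thus bounds the entropy of $J$ given the data by $d$.

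Given $J$, estimate the grid index of each of its weights by the integer nearest to $\sqrt T\{\hat w_c-1/(2d)\}$. Each error is an integer with second moment at most $(5/2)^2$. An integer variable with variance $s^2$ has entropy at most $\frac12\log\{2\pi e(s^2+1/12)\}$ \citep[chapter 8]{ct}, so each error has entropy less than $3$. The entropy of $W$ given the data is therefore at most $4d$, and
\[
I\ge\log\binom{C-1}d+d\log M-4d.
\]

Now $R=C\,d!\binom{C-1}d$ and $(2/d)\log R\le4\log C$. Using $\log C\le d$ and $d\le\epsilon T^{1/4}$, we obtain
\[
\Delta:=I-(1+2/d)\log R\ge d\log(M/d)-9d\ge\tfrac d2\log(T/d^4)-10d\ge g/4+12d.
\]
The expected LogS regret is at least $\log R+\Delta$, and the expected CRPS regret is at least $\frac12\log R+\Delta/6$.
\end{proof}

In the next two proofs take $d=\min\{C-1,\lfloor\epsilon T^{1/4}\rfloor\}$. For large $T$, with $K=\min\{C,\lfloor T^{1/4}\rfloor\}$, we have $\epsilon K/2\le d\le K$. Hence $g\ge\epsilon\,\psi(C,T)/2$.

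\begin{proof}[Proof of theorem \ref{thm:minimax}(ii)]
For large $T$, the assumption $\log C\le T^{1/12}$ implies $\log C\le d$, so lemma \ref{lem:lower} applies. The orbit of $W$ has at most $R$ points. Fact (F2), applied to the uniform prior on this orbit, gives $V_T(W)\le\frac12\log R$. Thus $E\{\hat L_T-L_T(W)-V_T(W)\}\ge g/24$. Some realization satisfies the same inequality, and we take $U$ to be the orbit of that value of $W$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:prior}(ii) and (iii)]
Use lemma \ref{lem:lower} with $d+1$ forecasters, so that $R=(d+1)!$. Split the $C$ actual forecasters into $d+1$ groups, each of size at least $C/\{2(d+1)\}$, and let group $i$ copy forecaster $i$. Let $\pi$ be uniform on the orbit of $(W,0,\dots,0)$. A uniform permutation sends coordinate $i$ into group $i$ for all $i\le d+1$ with probability at least $\{2(d+1)\}^{-(d+1)}\ge e^{-4d}/R$. For either score, it follows that
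\[
F_T(\pi)\le L_T(W)+(\log R+4d)/\eta.
\]
For the LogS with $\eta=1$, the lemma and (F1) now give part (iii). For the CRPS with $\eta=2$, apply the lemma to the procedure that (F2) associates with $\pi_0$. This gives part (ii) when $\eta=2$.

For $\eta<2$, put $k=\lceil2/\eta\rceil$ and $T'=\lfloor T/k\rfloor$, so that $\eta T/8\le T'\le\eta T$. Take the data just obtained for horizon $T'$ and learning rate $2$, and call their cumulative score $L'$. Shrink the range by the factor $2/(\eta k)\le1$ and repeat each round $k$ times. In any remaining rounds, let all forecasters predict the outcome exactly. Then $\eta L_T=2L'$, and part (ii) follows because $\psi(C,\eta T)\lesssim\psi(C,T')$.
\end{proof}

\subsection{Proof of proposition \ref{prop:dir}}

Let $G$ be the largest power of two not exceeding $\min\{C,\sqrt{\eta T}\}$. We may assume $G\ge16$. Split the forecasters into $G$ equal groups, with forecaster $1$ in the first. Let $s$ be the vector of group totals of $w$, and let $s^\circ$ be its value at $w^\circ=(e_1+\bar w)/2$.

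For each row $h$ of a $G\times G$ Hadamard matrix, use two rounds, with outcomes $0$ and $1$. In both, group $i$ forecasts the probability $\frac12+(h_i-\langle s^\circ,h\rangle)/8\in[1/4,3/4]$. The pool forecasts $\frac12+z/8$, where $z=\langle s-s^\circ,h\rangle$. Over the two rounds, its excess score relative to $w^\circ$ is $z^2/32$ for the CRPS and $-\log(1-z^2/16)\ge z^2/16$ for the LogS.

Repeat these $2G$ rounds $\lfloor T/(2G)\rfloor\ge T/(4G)$ times, and let everyone forecast $1/2$ afterwards. By orthogonality, both scores satisfy
\begin{equation}\label{eq:had}
\eta\{L_T(w)-L_T(w^\circ)\}\ge\eta T|s-s^\circ|^2/128\ge G^2|s-s^\circ|^2/128.
\end{equation}

Under $\mathrm{Dir}(\lambda,\dots,\lambda)$, we can write $s_i=\gamma_i/\sum_l\gamma_l$, where the $\gamma_i$ are independent gamma variables of shape $\beta=C\lambda/G$ and unit scale. Let $\mathcal E$ be the event $|s-s^\circ|^2\le1/(4096G)$. We bound its probability uniformly in $\beta$.

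Suppose that $\beta\ge1$. On $\mathcal E$ we have $s_1\ge1/4$, so
\[
\Pr(\mathcal E)\le E\exp\Big\{\tfrac12\gamma_1-\tfrac16\sum_{i\ge2}\gamma_i\Big\}=\{2(6/7)^{G-1}\}^\beta\le2(6/7)^{G-1}.
\]

Suppose that $\beta<1$. On $\mathcal E$, at most $G/16$ coordinates have $|s_i-s_i^\circ|>1/(16G)$. Since $s_i^\circ=1/(2G)$ for $i\ge2$, at least $G/4$ of the ratios $s_{2i-1}/(s_{2i-1}+s_{2i})$, $2\le i\le G/2$, lie in $[7/16,9/16]$. These ratios are independent $\mathrm{Beta}(\beta,\beta)$ variables. Their density increases with the distance from $1/2$, so each lies in that interval with probability at most $1/8$. Hence $\Pr(\mathcal E)\le2^{G/2}8^{-G/4}=2^{-G/4}$.

Off $\mathcal E$, the right side of \eqref{eq:had} is at least a constant multiple of $G$. Every symmetric Dirichlet prior therefore has $\eta F_T\ge\eta L_T(w^\circ)+aG-A$. The uniform prior $\pi$ on the orbit of $w^\circ$ gives probability $1/G$ to $s=s^\circ$, so $\eta F_T(\pi)\le\eta L_T(w^\circ)+\log G$. Subtracting proves the proposition for large $G$. \qed

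\end{document}
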